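# Online clustering with a price per centre

Claude

*Autonomous unpublished manuscript*

**Abstract**

A randomized forecaster must quantize an individual sequence of $T$ points in the unit ball of $\mathbb R^d$, and pays $\lambda/T$ for each centre it uses in each round. Loustau introduced the minimax value $\mathcal V_T(s)$ of this game over sequences whose best penalized codebook has $s$ centres. For $\lambda=\sqrt T\log T$, he placed it between $(1+o(1))s\lambda$ and $s\lambda\log T$. We prove that in every fixed dimension
$$\mathcal V_T(s)=s\lambda+\Theta\big(s^{1-1/d}\sqrt\lambda\big),$$
provided that $\lambda\ge d$ and that $s$ lies between $2$ and a constant fraction of its largest feasible value. For fixed $s\ge2$ and Loustau's calibration, the regret is therefore of exact order $T^{1/4}\sqrt{\log T}$. A single forecaster attains the upper bound for all $s$ at once. On the line, its regret bound does not depend on the number of centres.

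## 1 Introduction

Online clustering summarizes a stream of observations by a few centres, which are announced before the next observation arrives. When the number of clusters is unknown, the forecaster has to be charged for its centres, since it could otherwise cover the whole space. Loustau [10] proposed such a game in order to assess the optimality of PAC-Bayesian algorithms with sparsity priors. We determine how far his bounds for this game can be improved.

Let $\mathcal B$ be the closed Euclidean unit ball of $\mathbb R^d$. A *codebook* is a nonempty finite set $\mathbf c\subset\mathcal B$. Its size is $|\mathbf c|$, and its distortion at $x$ is
$$\ell(\mathbf c,x)=\min_{a\in\mathbf c}\|a-x\|^2.$$
Fix a horizon $T$ and a penalty $\lambda>0$, and put $\alpha=\lambda/T$. A deterministic sequence $x_1,\dots,x_T\in\mathcal B$ is revealed one point at a time. Before seeing $x_t$, the forecaster draws a codebook $\hat{\mathbf c}_t$ from a law that depends on $x_1,\dots,x_{t-1}$. The costs of the forecaster and of a fixed codebook are
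$$\hat L=\sum_{t=1}^T\mathbb E\big[\ell(\hat{\mathbf c}_t,x_t)+\alpha|\hat{\mathbf c}_t|\big],\qquad L_\lambda(\mathbf c)=\sum_{t=1}^T\ell(\mathbf c,x_t)+\lambda|\mathbf c|.$$
We call $\hat L-\min_{\mathbf c}L_\lambda(\mathbf c)$ the *regret*. Let $\omega_s$ be the set of sequences for which $L_\lambda$ has a minimizer of size $s$. The value introduced in [10] is
$$\mathcal V_T(s)=\inf_{\text{forecasters}}\ \sup_{(x_t)\in\omega_s}\Big\{\hat L-\min_{|\mathbf c|\le s}\sum_{t=1}^T\ell(\mathbf c,x_t)\Big\}.\tag{1.1}$$
The following bounds have been stated, each under a restriction on $s$. We do not use them.

**Theorem 1 ([10, Theorem 3], [9, Theorem 3]).** *For $\lambda=\sqrt T\log T$,*
$$(1+o(1))\,s\lambda\le\mathcal V_T(s)\le s\lambda\log T.$$
*For $\lambda=\sqrt{T\log T}$,*
$$(1-O(1/T))\,s\lambda\le\mathcal V_T(s)\le \mathrm{const.}\times s\lambda .$$

On $\omega_s$, the expression in braces in (1.1) equals $s\lambda$ plus the regret. The term $s\lambda$ is only the price of the oracle's centres, and the cost of learning is $\mathcal V_T(s)-s\lambda$. Theorem 1 does not determine the sign of this difference. We show that
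$$c\,s^{1-1/d}\sqrt\lambda\ \le\ \mathcal V_T(s)-s\lambda\ \le\ Cd^2\,s^{1-1/d}\sqrt\lambda\tag{1.2}$$
whenever $\lambda\ge d$ and $2\le s\le c\,(T/\lambda)^{d/(d+2)}$. Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

The closest earlier results concern a fixed number $k$ of centres. Exponential weights on a grid, as in [7], gives $\mathcal V_T(s)-s\lambda=O(\sqrt{sdT\log T})$; see [8] for recent work on that game. In the statistical setting, [4] proved the lower bound $\sqrt{k^{1-4/d}/n}$ for $n$ samples, [2] treated $k=2$, and [12] determined the minimax rate. These lower bounds imply that the worst-case regret with a fixed number $k\ge2$ of centres is at least of order $\sqrt T$. In (1.2), the horizon is replaced by the penalty, with no logarithmic factor.

Opening costs also appear in online facility location. Facilities are permanent in [11], and the efficient algorithm of [13] loses a logarithmic factor on the comparator's whole cost. Our bounds are additive, and we make no claim of computational efficiency.

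Section 2 presents the algorithm and its regret bound. Section 3 gives the sharper bound on the line and the lower bounds, and Section 4 concludes. The remaining proofs are in Sections 5 and 6.

## 2 General algorithm and sparsity regret bound

We assume $\lambda\ge1$ in this section and write $d_H$ for the Hausdorff distance. Put
$$J=\lceil\log_2(60dT)\rceil,\qquad \eta=\frac1{3072\,d\sqrt\lambda},\qquad \eta_j=2^j\eta,\qquad r_j=60d\,2^{-j}.$$
Let $G_0=\{0\}$. For $j\ge1$, let $G_j\supseteq G_{j-1}$ be a maximal subset of $\mathcal B$ with pairwise distances greater than $2^{-j}$. Every point of $\mathcal B$ is within $2^{-j}$ of $G_j$. By a volume comparison, a ball of radius $6\cdot2^{-j}$ contains at most $13^d$ points of $G_j$.

A *chain* of depth $j\le J$ is a sequence $(A_0,\dots,A_j)$ of nonempty sets $A_i\subseteq G_i$ with $d_H(A_{i-1},A_i)\le6\cdot2^{-i}$ for $1\le i\le j$. Chains form a finite tree under extension, and its leaves are the chains $\mathbf A=(A_0,\dots,A_J)$. Every leaf satisfies
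$$d_H(A_j,A_J)\le6\cdot2^{-j}.\tag{2.1}$$
We define its complexity and its price per round by
$$\gamma(\mathbf A)=\sum_{j=0}^J2^{-j}|A_j|,\qquad g(\mathbf A)=\alpha\Big(|A_J|+\frac{30d^2}{\sqrt\lambda}\,\gamma(\mathbf A)\Big).$$

### 2.1 The algorithm of clustering

The algorithm draws a codebook from a Gibbs law with one temperature per scale, and occasionally surrounds it with extra centres. The extra centres cancel the variance term in the analysis of the Gibbs law. Exponential weights on a tree of nets and multilevel Gibbs laws are known tools; see [5] and [3]. We include the known price of the current round in the weights, as in regularized dual averaging [15].

The sparsity prior $\pi(\cdot\mid v)$ at a node $v=(A_0,\dots,A_j)$ gives each admissible extension $A_{j+1}$ a probability proportional to $13^{-d|A_{j+1}|}$.

Given a function $S$ on the leaves, set $\Phi_v(S)=S(v)$ at a leaf. At a node of depth $j<J$, set
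$$\Phi_v(S)=-\frac1{\eta_j}\log\sum_{w\text{ child of }v}\pi(w\mid v)\,e^{-\eta_j\Phi_w(S)}.\tag{2.2}$$
Write $\Phi(S)$ for the value at the root. Let $\rho_S$ be the law of the leaf reached from the root with transition probabilities $\pi(w\mid v)e^{-\eta_j(\Phi_w(S)-\Phi_v(S))}$.

Round $t$ has three steps.

- Draw a leaf $\mathbf A$ from $\rho_t:=\rho_{S_t}$, where $S_t(\mathbf A)=t\,g(\mathbf A)+\sum_{u<t}\ell(A_J,x_u)$.
- Independently select at most one index. Each $j\le J$ with $r_j\le2$ is selected with probability $q_j=r_j/(4\sqrt\lambda)$. These probabilities sum to at most $1$.
- If no index is selected, play $A_J$. If $j$ is selected, play $A_J$ together with the projections onto $\mathcal B$ of the points
$$a\pm\frac{r_j}{\sqrt d}\,e_l,\qquad a\in A_j,\quad l=1,\dots,d,$$
where $(e_l)$ is the canonical basis.

The first step satisfies the following inequality, proved in Section 6.1.

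**Proposition 1.** *For every sequence in $\mathcal B$,*
$$\sum_{t=1}^T\mathbb E_{\rho_t}\Big[\ell(A_J,x_t)+g(\mathbf A)-48\eta\,\ell(A_J,x_t)^{3/2}\Big]\le\min_{\mathbf A}\Big\{\sum_{t=1}^T\ell(A_J,x_t)+Tg(\mathbf A)+\frac{7d}{\eta}\gamma(\mathbf A)\Big\}.$$

### 2.2 Sparsity regret bounds

The next lemma shows that the left-hand side of Proposition 1 bounds the cost of the algorithm, up to $1/2$.

**Lemma 1.** *For every leaf $\mathbf A$ and every $x\in\mathcal B$,*
$$\mathbb E\big[\ell(\hat{\mathbf c}_t,x)+\alpha|\hat{\mathbf c}_t|\ \big|\ \mathbf A\big]\le\ell(A_J,x)+g(\mathbf A)-48\eta\,\ell(A_J,x)^{3/2}+\frac1{2T}.$$

*Proof.* The expected number of extra centres is at most $\sum_j2d\,q_j|A_j|\le30d^2\gamma(\mathbf A)/\sqrt\lambda$. So the expected price is at most $g(\mathbf A)$.

Let $b\in A_J$ be nearest to $x$, and put $u=\|x-b\|\le2$. If $u<r_J$, then $u\le1/T$ and $48\eta u^3\le1/(2T)$. The claim follows, because extra centres never increase the distortion.

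Otherwise there is $j\le J$ with $r_j\le u<2r_j$. Write $r=r_j$. Some $e\in\{\pm e_1,\dots,\pm e_d\}$ satisfies $\langle x-b,e\rangle\ge u/\sqrt d$, and hence
$$\Big\|x-b-\frac r{\sqrt d}e\Big\|^2\le u^2-\frac{2ur}d+\frac{r^2}d\le u^2-\frac{r^2}d.$$
By (2.1), some $a\in A_j$ is within $\delta=r/(10d)$ of $b$. Since $2u\delta+\delta^2\le5r\delta$,
$$\Big\|x-a-\frac r{\sqrt d}e\Big\|^2\le u^2-\frac{r^2}d+5r\delta=u^2-\frac{r^2}{2d}.$$
Projection onto $\mathcal B$ does not increase this distance. The expected distortion therefore drops by at least
$$q_j\frac{r^2}{2d}=\frac{r^3}{8d\sqrt\lambda}\ge\frac{u^3}{64d\sqrt\lambda}=48\eta u^3.\qquad\blacksquare$$

Let $N(\mathbf c,r)$ be the least size of a subset of $\mathbf c$ that comes within distance $r$ of every point of $\mathbf c$. We measure the complexity of a codebook by
$$\Gamma(\mathbf c)=\int_0^1N(\mathbf c,r)\,dr,$$
which lies between $1$ and $|\mathbf c|$.

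**Theorem 2.** *Let $d\ge1$, $T\ge1$ and $\lambda\ge1$. For every sequence in $\mathcal B$, the algorithm satisfies*
$$\hat L\le\inf_{\mathbf c}\Big\{\sum_{t=1}^T\ell(\mathbf c,x_t)+\lambda|\mathbf c|+Cd^2\sqrt\lambda\;\Gamma(\mathbf c)\Big\}.$$

*Proof.* Fix $\mathbf c$. For each $j$, take a subset of $\mathbf c$ that attains $N(\mathbf c,2^{-j})$, and move its points to their nearest neighbours in $G_j$. The resulting set $A_j$ has $d_H(A_j,\mathbf c)\le2\cdot2^{-j}$, so $\mathbf A=(A_0,\dots,A_J)$ is a leaf. It satisfies
$$|A_J|\le|\mathbf c|,\qquad\gamma(\mathbf A)\le\sum_j2^{-j}N(\mathbf c,2^{-j})\le2\Gamma(\mathbf c).$$
Moreover, $\ell(A_J,x)-\ell(\mathbf c,x)\le8\cdot2^{-J}\le1/(2T)$ for all $x\in\mathcal B$. Lemma 1 and Proposition 1 give
$$\hat L\le L_\lambda(\mathbf c)+2\Big(30d^2\sqrt\lambda+\frac{7d}\eta\Big)\Gamma(\mathbf c)+1.$$
It remains to substitute the value of $\eta$. ∎

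**Corollary 1.** *If $d\ge2$ and $\lambda\ge1$, the algorithm satisfies*
$$\hat L\le L_\lambda(\mathbf c)+Cd^2|\mathbf c|^{1-1/d}\sqrt\lambda$$
*for every sequence in $\mathcal B$ and every codebook $\mathbf c$.*

*Proof.* Let $s=|\mathbf c|$. A maximal $r$-separated subset of $\mathbf c$ shows that $N(\mathbf c,r)\le\min\{s,(3/r)^d\}$ for $r\le1$. The integral of this bound over $(0,\infty)$ is $\frac{3d}{d-1}s^{1-1/d}\le6s^{1-1/d}$. ∎

The algorithm needs no bound on the number of clusters. It also adapts to the intrinsic dimension of the codebook: if $N(\mathbf c,r)\le(M/r)^{d_0}$ for all $r\le1$ and some $d_0>1$, the same computation gives $\Gamma(\mathbf c)\le\frac{Md_0}{d_0-1}|\mathbf c|^{1-1/d_0}$.

## 3 Minimax regret

Random sequences enter this section in two ways. An i.i.d. source gives a lower bound on the worst-case regret, as in [6] and [10]. Conversely, minimax duality turns a bound valid for all dependent sources into a bound for individual sequences [1]. In the second argument we keep a negative drift to absorb fluctuations, as in the offset method of [14].

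### 3.1 Minimax regret on the line

For $s$ equally spaced centres in $[-1,1]$, the complexity $\Gamma$ is of order $\log s$. A different argument removes this factor.

**Theorem 3.** *Let $d=1$, $T\ge1$ and $\lambda>0$. There is a forecaster such that, for every sequence in $[-1,1]$,*
$$\hat L\le\min_{\mathbf c}L_\lambda(\mathbf c)+111\sqrt\lambda+C.$$

The minimum is over codebooks of all sizes. The proof, in Section 5.1, is not constructive.

### 3.2 Minimax regret under the sparsity assumption

We first identify the feasible values of $s$. Suppose that $\lambda\le T$, and put
$$K=(T/\lambda)^{d/(d+2)}.$$
At most $\lceil K\rceil$ centres cover $\mathcal B$ at radius $3K^{-1/d}$. Hence $\min L_\lambda\le9TK^{-2/d}+2K\lambda=11K\lambda$, and $\omega_s$ is empty for $s>11K$.

**Theorem 4.** *There are absolute constants $c_1,c_2,C>0$ such that, for all $d\ge1$, $\lambda\ge d$ and $2\le s\le c_1K$,*
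$$s\lambda+c_2\,s^{1-1/d}\sqrt\lambda\ \le\ \mathcal V_T(s)\ \le\ s\lambda+Cd^2\,s^{1-1/d}\sqrt\lambda.$$
*In particular, for fixed $d$, fixed $s\ge2$ and $\lambda=\sqrt T\log T$,*
$$\mathcal V_T(s)=s\sqrt T\log T+\Theta\big(T^{1/4}\sqrt{\log T}\big).$$

The upper bound follows from Corollary 1 and Theorem 3. The lower bound is proved in Section 5.2. The restriction $s\ge2$ is needed: playing the running mean gives $\mathcal V_T(1)\le\lambda+O(\log T)$ [6, Section 3.2].

A centre at the origin is free in [10], whereas [9] counts every centre, as we do. Theorem 4 holds under either convention. Its upper bound is valid on all sequences against all codebooks of size at most $s$, and its lower bound uses a source for which the origin is useless. For observations and centres in a ball of radius $R$, replace $\lambda$ by $\lambda/R^2$ and multiply all costs by $R^2$.

Without the sparsity assumption, we obtain the following rate.

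**Corollary 2.** *There is an absolute constant $c>0$ such that, for $d\le\lambda\le cT$, the minimax regret $\mathcal R_T$ over all sequences in $\mathcal B$ satisfies*
$$c\sqrt\lambda\,(T/\lambda)^{\frac{d-1}{d+2}}\le\mathcal R_T\le Cd^2\sqrt\lambda\,(T/\lambda)^{\frac{d-1}{d+2}}.$$

*Proof.* A minimizer of $L_\lambda$ has at most $11K$ centres, so Corollary 1 and Theorem 3 give the upper bound. For the lower bound, apply Theorem 4 with $s=\lfloor c_1K\rfloor$. Since $K\ge(T/\lambda)^{1/3}$, we have $s\ge2$ when $c$ is small enough. ∎

Some dependence on the dimension is unavoidable in Theorem 2.

**Proposition 2.** *Fix $d\ge2$, and let $\lambda\to\infty$ with $T/\lambda^{3/2}\to\infty$. For every forecaster there are a sequence in $\mathcal B$ and a codebook $\mathbf c$ of size $2$ such that*
$$\hat L\ge L_\lambda(\mathbf c)+(c-o(1))\sqrt{\lambda\log d}.$$

## 4 Conclusion

In fixed dimension and in the range of Theorem 4, the value of Loustau's game is the price $s\lambda$ of the oracle's centres plus a regret of order $s^{1-1/d}\sqrt\lambda$. Two questions remain open. The first is the dependence on the dimension in Theorem 2, which lies between $\sqrt{\log d}$ and $d^2$. The second is whether an efficient forecaster can attain these rates.

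## 5 Proofs

### 5.1 Proof of Theorem 3

**Reduction to random sequences.** Let $G\subset[-1,1]$ be a finite set that comes within $1/(8T)$ of every point. The distortion is $4$-Lipschitz in $x$, so rounding the observations to $G$ changes the regret by at most $1$. We may therefore assume that they lie in $G$.

The regret vectors of forecasters with finite costs form a convex subset of $\mathbb R^{G^T}$. By the minimax theorem, it suffices to find, for every law of $(X_1,\dots,X_T)$ on $G^T$, a forecaster with expected regret at most $111\sqrt\lambda+C$.

Let $P_t$ be the conditional law of $X_t$ given the past, and write $P_tf=\int f\,dP_t$. The forecaster plays a codebook that attains
$$m_t=\min_{\mathbf c}\{P_t\ell(\mathbf c,\cdot)+\alpha|\mathbf c|\}.$$
Its expected regret is
$$\mathbb E\sup_{\mathbf c}\Big\{\sum_tm_t-L_\lambda(\mathbf c)\Big\}.\tag{5.1}$$

**Whitney decomposition.** Consider the dyadic subintervals $Q$ of $[-1,1]$. They are closed on the left, and closed on the right only at $1$. Their lengths $|Q|$ satisfy $\sum_Q|Q|^2=8$.

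For a codebook $\mathbf c$, let $\mathcal W(\mathbf c)$ be the family of maximal dyadic intervals with $\operatorname{dist}(Q,\mathbf c)\ge|Q|$. These intervals partition $[-1,1]\setminus\mathbf c$. The parent of such an interval fails the condition, so
$$|Q|\le\operatorname{dist}(x,\mathbf c)\le4|Q|\qquad\text{for }x\in Q\in\mathcal W(\mathbf c).\tag{5.2}$$

For a dyadic interval $Q$ with left endpoint $a$ and length $r$, define
$$\psi_Q(x)=\mathbf 1_Q(x)\,\big(1,\ \mathbf 1_{[0,(x-a)/r]}\big)\in\mathbb R\oplus L^2[0,1].$$
Then $\|\psi_Q(x)\|^2\le2\cdot\mathbf 1_Q(x)$, and any two values of $\psi_Q$ have a nonnegative inner product.

If $Q\in\mathcal W(\mathbf c)$, then by (5.2) the function $f=\ell(\mathbf c,\cdot)$ is $8r$-Lipschitz on $Q$, and $f(a)\le16r^2$. With $\theta_Q=\big(f(a),\,rf'(a+r\,\cdot)\big)$, we obtain
$$\ell(\mathbf c,x)=\sum_{Q\in\mathcal W(\mathbf c)}\langle\theta_Q,\psi_Q(x)\rangle,\qquad\|\theta_Q\|\le18|Q|^2.\tag{5.3}$$
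Only finitely many terms are nonzero on $G$.

**Heavy and light rounds.** Call $Q$ *heavy* at time $t$ if $|Q|^2P_t(Q)>4\alpha$, and *light* otherwise. This depends only on the past, and only finitely many intervals are heavy. The vectors $\xi_{t,Q}=P_t\psi_Q-\psi_Q(X_t)$ are martingale differences with
$$\|\xi_{t,Q}\|\le2,\qquad\mathbb E\big[\|\xi_{t,Q}\|^2\mid\text{past}\big]\le2P_t(Q).$$
Define
$$H_Q=\sum_{t:\,Q\text{ heavy}}\xi_{t,Q},\qquad V_Q=\sum_{t:\,Q\text{ heavy}}P_t(Q),\qquad M_Q=\sum_{t:\,Q\text{ light}}\xi_{t,Q}.$$
These variables do not depend on $\mathbf c$.

Add to $\mathbf c$ the midpoint of each interval of $\mathcal W(\mathbf c)$ that is heavy at time $t$. By (5.2), each midpoint saves at least $\frac34|Q|^2P_t(Q)$ on its own interval, and it costs $\alpha<\frac14|Q|^2P_t(Q)$. Hence
$$m_t\le P_t\ell(\mathbf c,\cdot)+\alpha|\mathbf c|-\frac12\sum_{Q\in\mathcal W(\mathbf c)\text{ heavy at }t}|Q|^2P_t(Q).$$
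Sum over $t$ and use (5.3). Then apply the Cauchy–Schwarz inequality with $\sum_{Q\in\mathcal W(\mathbf c)}|Q|\le2$:
$$\begin{aligned}\sum_tm_t-L_\lambda(\mathbf c)&\le18\sum_{Q\in\mathcal W(\mathbf c)}|Q|^2\Big(\|H_Q\|-\frac{V_Q}{36}+\|M_Q\|\Big)\\&\le18\sum_Q|Q|^2\Big(\|H_Q\|-\frac{V_Q}{36}\Big)_++18\Big(2\sum_Q|Q|^3\|M_Q\|^2\Big)^{1/2}.\end{aligned}\tag{5.4}$$
The last two sums run over all dyadic intervals, so this bound is uniform in $\mathbf c$. By Lemma 3, the expectation of the first term is at most $18\cdot8\cdot216$.

For the second term, fix $t$. Every light interval lies in a maximal light interval $Q_0$, and the maximal ones are disjoint. For each of them,
$$\sum_{Q\subseteq Q_0}|Q|^3P_t(Q)=\frac87|Q_0|^3P_t(Q_0)\le\frac{32}7\alpha|Q_0|.$$
Their lengths sum to at most $2$. By orthogonality of martingale differences,
$$\mathbb E\sum_Q|Q|^3\|M_Q\|^2\le2\sum_t\mathbb E\sum_{Q\text{ light at }t}|Q|^3P_t(Q)\le\frac{128}7\alpha T\le19\lambda.$$
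By Jensen's inequality, the second term of (5.4) has expectation at most $18\sqrt{38\lambda}\le111\sqrt\lambda$. This bounds (5.1) as required. ∎

### 5.2 Proof of Theorem 4

It remains to prove the lower bound. As in [4] and [2], we use a source made of many small, separated groups of atoms. Each group will have two optimal pairs of centres, while its optimal number of centres stays equal to two under perturbations of the masses.

**The source.** Let $\kappa\le1/40$ be a small absolute constant, fixed at the end, and let $c_1=\kappa^2/34$. Put
$$\Delta=\kappa s^{-1/d},\qquad n=\frac\lambda{3\Delta^2},\qquad p=\frac nT,\qquad m=\lfloor s/2\rfloor,\qquad m'=\lceil s/2\rceil.$$
Then $\alpha=3p\Delta^2$. The assumption $s\le c_1K$ gives $s^{1+2/d}\lambda\le c_1T$, and so $sp\le1/100$. The assumption $\lambda\ge d$ gives
$$n\ge\frac{d\,s^{2/d}}{3\kappa^2}\ge\frac{1+2\log s}{3\kappa^2}.\tag{5.5}$$

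In the ball of radius $1/2$, take a maximal $20\Delta$-separated set containing the origin. It has at least $(40\Delta)^{-d}\ge s\ge m'+1$ points. Choose nonzero points $z_1,\dots,z_{m'}$ in it. The open balls $U_i$ with centre $z_i$ and radius $10\Delta$ are disjoint, lie in $\mathcal B$, and avoid the origin. Set
$$a=\frac{1-2mp}{m'}\ge100p,\qquad h=\sqrt{\frac{2a}{a+p}}\in[1.4,\sqrt2].$$
The law $\mu$ gives mass $a$ to each $z_i$. For $i\le m$, it also gives mass $p$ to each of
$$z_i'=z_i+\Delta e_1,\qquad z_i''=z_i+(1+h)\Delta e_1.$$
Its support has at most $2s$ points. For a measure $\nu$, write
$$F_\nu(\mathbf c)=\int\ell(\mathbf c,x)\,d\nu(x)+\alpha|\mathbf c|.$$

**Expected regret.** Let $X_1,\dots,X_T$ be i.i.d. with law $\mu$. Every forecaster has $\mathbb E\hat L\ge T\min F_\mu$. For $i\le m$, consider the pairs
$$\mathbf b_i^+=\Big\{\frac{az_i+pz_i'}{a+p},\ z_i''\Big\},\qquad\mathbf b_i^-=\Big\{z_i,\ \frac{z_i'+z_i''}2\Big\},$$
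and put $Z_i^\pm=\sum_t\ell(\mathbf b_i^\pm,X_t)\mathbf 1_{X_t\in U_i}$. The choice of $h$ gives
$$\mathbb EZ_i^+=\mathbb EZ_i^-=T\Delta^2\frac{ap}{a+p}.$$
Form a codebook from the better pair of each group, together with $z_{m'}$ if $s$ is odd. With $D_i=Z_i^+-Z_i^-$, Lemma 4 yields
$$\mathbb E\min_{\mathbf c}L_\lambda(\mathbf c)\le s\lambda+\sum_{i\le m}\mathbb E\min(Z_i^+,Z_i^-)=T\min F_\mu-\frac12\sum_{i\le m}\mathbb E|D_i|.$$

The variable $D_i$ is a sum of $T$ i.i.d. centred terms bounded by $\Delta^2$. A term has absolute value $h^2\Delta^2/4\ge\Delta^2/3$ when $X_t=z_i''$. Therefore $\sigma^2:=\mathbb ED_i^2\ge n\Delta^4/9\ge\Delta^4$, and
$$\mathbb ED_i^4\le3\sigma^4+\Delta^4\sigma^2\le4\sigma^4.$$
Hölder's inequality gives $\mathbb E|D_i|\ge\sigma^3/(\mathbb ED_i^4)^{1/2}\ge\sigma/2$. So every forecaster has expected regret at least
$$\beta:=\frac{m\Delta^2\sqrt n}{12}\ge\frac{\kappa}{36\sqrt3}\,s^{1-1/d}\sqrt\lambda.\tag{5.6}$$

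**Restriction to $\omega_s$.** Let $\Omega$ be the set of sequences whose empirical measure $\nu$ satisfies $0.9\mu\le\nu\le1.1\mu$. Since $L_\lambda=TF_\nu$, Lemma 4 gives $\Omega\subseteq\omega_s$. Every atom has expected count at least $n$. By the multiplicative Chernoff bound and (5.5), for $\kappa$ small enough,
$$\mathbb P(\Omega^c)\le4s\,e^{-n/300}\le4e^{-n/600}.$$

Suppose that some forecaster has regret at most $\beta/2$ on all of $\Omega$. We modify it so that its cost is also controlled outside $\Omega$. Only sequences in the support of $\mu$ matter. On these, the support itself is a codebook of cost at most $2s\lambda$. Since $\beta\le s\lambda$, the forecaster's cost on $\Omega$ is at most $3s\lambda$.

First, replace every codebook of size greater than $2s$ by the support of $\mu$. This never increases the cost, and each round now costs at most $4+2s\alpha\le4s\lambda$.

Second, play the support of $\mu$ from the moment the cumulative cost exceeds $3s\lambda$. Here the cost is averaged over the forecaster's randomization. It is thus a function of past observations, and the rule is admissible. The switch never occurs on $\Omega$, and on every sequence the total cost is at most $(3+4+2)s\lambda$.

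Apply (5.6) to the modified forecaster. Using $s\le3m$ and $\lambda=3n\Delta^2$, we find
$$\beta\le\frac\beta2+36s\lambda e^{-n/600}\le\frac\beta2+3888\sqrt n\,e^{-n/600}\beta.$$
By (5.5), this is false when $\kappa$ is a small enough absolute constant. Hence $\mathcal V_T(s)-s\lambda\ge\beta/2$. ∎

### 5.3 Proof of Proposition 2

Draw the observations independently, with mass $\alpha$ at each of $e_1,\dots,e_d$ and mass $a=1-d\alpha$ at the origin. In the stated limit, $a>0$ eventually.

A codebook partitions these atoms into clusters. A cluster of $k$ basis vectors has distortion at least $(k-1)\alpha$. A cluster made of the origin and $k$ basis vectors has distortion at least
$$k\alpha-\frac{k\alpha^2}{a+k\alpha}\ge k\alpha-d\alpha^2.$$
Each cluster also costs $\alpha$ for its centre. Hence $\mathbb E\hat L\ge(d+1)\lambda-d\lambda^2/T$.

Let $N_i$ count the occurrences of $e_i$. Then $L_\lambda(\{0,e_i\})=2\lambda+\sum_{l\ne i}N_l$, so
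$$\mathbb E\Big[\hat L-\min_iL_\lambda(\{0,e_i\})\Big]\ge\mathbb E\max_i(N_i-\lambda)-\frac{d\lambda^2}T.$$
The last term is $o(\sqrt\lambda)$. The vector $\big((N_i-\lambda)/\sqrt\lambda\big)_{i\le d}$ has bounded second moments and converges in law to a standard Gaussian vector. The expected maximum of that Gaussian vector is at least $c\sqrt{\log d}$. ∎

## 6 Appendix

### 6.1 Auxiliary lemma for Theorem 2

For a function $f$ on the leaves, let $\underline f_j(\mathbf A)$ be the minimum of $f$ over the leaves that share $A_0,\dots,A_j$ with $\mathbf A$.

**Lemma 2.** *For all functions $S$ and $f$ on the leaves, with expectations under $\rho_S$,*
$$\mathbb Ef-\frac12\sum_{j<J}\eta_j\,\mathbb E\big(f-\underline f_j\big)^2\ \le\ \Phi(S+f)-\Phi(S)\ \le\ \mathbb Ef.$$

*Proof.* Put $D_v=\Phi_v(S+f)-\Phi_v(S)$, and let $b_v$ be the minimum of $f$ below $v$. At a leaf, $D_v=f(v)$. At a node $v$ of depth $j<J$, with $w$ its random child, (2.2) gives
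$$D_v=-\frac1{\eta_j}\log\mathbb E\big[e^{-\eta_jD_w}\mid v\big].$$
Backward induction and Jensen's inequality give $b_v\le D_v\le\mathbb E[f\mid v]$. At the root, this is the upper bound.

For a random variable $Z\ge0$, we have $-\log\mathbb Ee^{-Z}\ge1-\mathbb Ee^{-Z}\ge\mathbb EZ-\frac12\mathbb EZ^2$. Take $Z=\eta_j(D_w-b_v)$. Since $0\le D_w-b_v\le\mathbb E[f-b_v\mid w]$, we obtain
$$D_v\ge\mathbb E[D_w\mid v]-\frac{\eta_j}2\,\mathbb E\big[(f-b_v)^2\mid v\big].$$
Take expectations and sum over the depths. ∎

*Proof of Proposition 1.* Fix $t$, and let $f(\mathbf A)=\ell(A_J,x_t)$. Consider a leaf, and put $u=\sqrt{f(\mathbf A)}$. By (2.1), two leaves that share $A_0,\dots,A_j$ have final sets within Hausdorff distance $12\cdot2^{-j}$. Hence
$$f-\underline f_j\le u\min(u,\,24\cdot2^{-j}).$$
For $u>0$, put $y_j=2^ju/24$. Summing two geometric series gives
$$\frac12\sum_{j<J}\eta_j\big(f-\underline f_j\big)^2\le12\eta u^3\sum_j\min(y_j,1/y_j)\le48\eta u^3.$$
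The same bound is trivial for $u=0$.

Apply the lower bound of Lemma 2 to $(S_t,f)$ and the upper bound to $(S_t,-g)$. Since $S_t+f=S_{t+1}-g$,
$$\mathbb E_{\rho_t}\big[f+g-48\eta f^{3/2}\big]\le\Phi(S_{t+1}-g)-\Phi(S_t-g).$$
We have $\Phi(S_1-g)=\Phi(0)=0$, so the sum over $t$ is at most $\Phi(S_{T+1}-g)$.

Let $\mathbf A$ be any leaf, with ancestors $v_0,\dots,v_J$. Keeping one term of (2.2) at each depth gives
$$\Phi(S_{T+1}-g)\le\sum_{t=1}^T\ell(A_J,x_t)+Tg(\mathbf A)+\sum_{j<J}\frac1{\eta_j}\log\frac1{\pi(v_{j+1}\mid v_j)}.$$
All admissible extensions of $v_j$ are subsets of one set of at most $13^d|A_j|$ points. The normalizing constant of the prior is therefore at most $(1+13^{-d})^{13^d|A_j|}\le e^{|A_j|}$. So the last sum is at most
$$\frac1\eta\sum_{j<J}2^{-j}\big(|A_j|+d\,|A_{j+1}|\log13\big)\le\frac{1+2d\log13}\eta\,\gamma(\mathbf A)\le\frac{7d}\eta\,\gamma(\mathbf A).\qquad\blacksquare$$

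### 6.2 Auxiliary lemmas for Theorems 3 and 4

**Lemma 3.** *Let $\xi_1,\dots,\xi_T$ be martingale differences in a Hilbert space. Suppose that $\|\xi_t\|\le2$ and $\mathbb E[\|\xi_t\|^2\mid\text{past}]\le2v_t$, where $v_t$ is predictable. Then*
$$\mathbb E\Big(\Big\|\sum_t\xi_t\Big\|-\frac1{36}\sum_tv_t\Big)_+\le216.$$

*Proof.* Put $b=108$, $H_t=\sum_{u\le t}\xi_u$, $Y_t=(b^2+\|H_t\|^2)^{1/2}$ and $\delta_t=Y_t-Y_{t-1}$. Then $|\delta_t|\le\|\xi_t\|$. By concavity of the square root,
$$\delta_t\le\frac{2\langle H_{t-1},\xi_t\rangle+\|\xi_t\|^2}{2Y_{t-1}},$$
so $\mathbb E[\delta_t\mid\text{past}]\le v_t/b$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$\mathbb E\big[e^{\delta_t/b}\mid\text{past}\big]\le1+3v_t/b^2\le e^{3v_t/b^2}.$$
It follows that $Z=\big(Y_T-b-\frac1{36}\sum_tv_t\big)/b$ satisfies $\mathbb Ee^Z\le1$. The variable in the statement is at most $b+bZ_+\le b+be^Z$. ∎

**Lemma 4.** *Let $\mu$ be the law of Section 5.2. If $0.9\mu\le\nu\le1.1\mu$, every minimizer of $F_\nu$ has exactly $s$ centres. Moreover,*
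$$\min F_\mu=s\alpha+m\Delta^2\frac{ap}{a+p}.$$

*Proof.* Two atoms of masses $u$ and $v$ at distance $r$, served by a common centre, have distortion at least $r^2uv/(u+v)$. Equality holds at their centroid. Define the cost of group $i$ by
$$F_i(\mathbf c)=\int_{U_i}\ell(\mathbf c,x)\,d\nu(x)+\alpha|\mathbf c\cap U_i|.$$
For $i\le m$, let $F_i^\star$ be $2\alpha$ plus the least distortion of that group with two centres. The pair $\{z_i,z_i''\}$ shows that $F_i^\star\le7.1\,p\Delta^2$.

If an atom of the group has a nearest centre outside $U_i$, that centre is at distance at least $7\Delta$. Then $F_i\ge0.9\cdot49\,p\Delta^2>F_i^\star$. Otherwise all three atoms are served from inside $U_i$, and there are three cases.

- With one centre in $U_i$, the atoms $z_i$ and $z_i''$ share it. So $F_i\ge\big(3+0.9\cdot2.4^2\cdot\frac{100}{101}\big)p\Delta^2>8p\Delta^2$.
- With two centres in $U_i$, we have $F_i\ge F_i^\star$ by definition.
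- With three or more, $F_i\ge3\alpha=9p\Delta^2$.

Thus $F_i\ge F_i^\star$, strictly unless $|\mathbf c\cap U_i|=2$. When $s$ is odd, the last group is a single atom. It satisfies $F_{m'}\ge F_{m'}^\star:=\alpha$, strictly unless $|\mathbf c\cap U_{m'}|=1$.

Each centre outside $\bigcup_iU_i$ adds a further $\alpha$ to $F_\nu$. The union of the optimal codebooks of the groups attains $\sum_iF_i^\star$. So every minimizer has exactly $m+m'=s$ centres. A free centre at the origin would change none of the bounds on $F_i$, since it lies outside every $U_i$.

Finally, let $\nu=\mu$. With two centres, two atoms of a group must share a centre. Either adjacent pair costs $\Delta^2ap/(a+p)$, and the outer pair costs more. This gives the value of $\min F_\mu$. ∎
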